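# On the atout ticket learning problem: width-independent guarantees under worst-case biases and activations

Claude

*Autonomous unpublished manuscript*

**Keywords:** Atout tickets; Weight perturbations; Semidefinite programming; Grothendieck's inequality

## Abstract

Changing a few weights of a neural network can change its predictions considerably, and some federated learning protocols protect only those weights, called atout tickets. Bouayad et al. bounded the output change caused by a weight mask and deduced a lower bound on the number of tickets. Their bound, like every bound linear in the mask, can miss the true change by a power of the width. This paper removes that loss for feedforward networks with scalar output, $L$ hidden layers, bounded inputs and a bounded Lipschitz activation. The weights are arbitrary and fixed. The damage of a mask is its largest output change over inputs, biases and such activations. First, we prove that a semidefinite bound, never larger than theirs, is within a factor $4^L$ of the damage for masks of every size and magnitude. The factor is $11^L$ when the activation is fixed to be tanh. Second, for any cap on ticket magnitudes, we select in polynomial time at most $k^2$ weights that can cause a fraction $1/(9\sqrt L\,16^L)$ of the damage of the best $k$ weights. This gives a lower bound on the number of tickets that is tight up to squaring it and reducing the threshold by that factor. Finally, under the planted clique conjecture, the exponent $2$ cannot be lowered below $4/3$.

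## 1. Introduction

Neural networks are often trained jointly by parties that exchange weights instead of data. Since weights can reveal the data, these exchanges need protection, and encrypting a whole model is costly. Bouayad et al. [1] proposed to protect only a small set of sensitive weights. Their Atout Ticket Learning (ATL) problem asks for the fewest weights whose alteration moves the output by a threshold $\epsilon$.

The main theorem of [1] bounds the effect of an alteration, or mask, through a product of layer widths and largest weights. A lower bound on the number of tickets follows. Sharper estimates for weight perturbations use matrix norms [3,4], paths [5] or convex relaxations [7,11]. To our knowledge, none has been shown to stay within a width-independent factor of the true effect of a finite mask on a deep network. This raises three research questions:

- **(RQ1)** Can the effect of a given mask be bounded efficiently with a loss independent of the width?
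- **(RQ2)** Can tickets be counted and selected with such a guarantee?
- **(RQ3)** What loss in the number of tickets is unavoidable?

We address them using the information on which [1] relies: the weights, a Lipschitz constant $K$, and a bound $C$ on neuron outputs. Our upper bounds on the output change apply to every network with these data. Tightness is measured against the worst such network.

### 1.1. Lipschitz bounds vs. finite masks

A ticket is not a small perturbation, and it can saturate the neurons downstream. A good bound must account both for this saturation and for cancellation between weights of opposite signs.

As an example, let $K=C=1$ and $n=4^r$ with $r\ge1$. Let $H$ be the $r$-th Kronecker power of the $4\times4$ matrix with $-1$ on the diagonal and $1$ elsewhere. Then $H^\top H=nI$ and $H\mathbf 1=\sqrt n\,\mathbf 1$. Take layers of widths $1,1,n,n,1$ and weights

$$\theta^1=0,\qquad \theta^2=\sqrt n\,\mathbf 1,\qquad \theta^3=H/n,\qquad \theta^4=\mathbf 1^\top/\sqrt n .$$

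The mask adds $1$ to the single weight $\theta^1$. Each neuron of layer 2 moves by at most $2$. Hence layer 3 moves by at most $2$ in Euclidean norm, and the output moves by at most $2$. The same calculation applies to our bound $B$.

In contrast, take the hard tanh activation, zero biases and input $1$. Adding $t\le n^{-1/2}$ to $\theta^1$ moves the output by exactly $t\sqrt n$. So even the exact Lipschitz constant overestimates the effect of the full mask by a factor of at least $\sqrt n/2$. Table 1 collects the values.

**Table 1.** Bounds for the example.

| Method | Value |
|---|---|
| Theorem 1 of [1] | $n$ |
| Sum of absolute path weights | $n$ |
| Product of spectral norms | $\sqrt n$ |
| Any valid bound that scales linearly with the mask | $\ge\sqrt n$ |
| Interval propagation, clipped at $2C$ | $2\sqrt n$ |
| The bound $B$ of this paper | $\le 2$ |

### 1.2. Paper contributions

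All results concern the model of Section 2.1.

- **Finite masks.** A semidefinite bound improves Theorem 1 of [1] and is within $4^L$ of the worst case over inputs, biases and activations. A similar guarantee holds for each fixed sigmoidal activation (Theorem 1).
- **Ticket selection.** A polynomial-time strategy selects $k^2$ weights whose worst-case effect matches that of the best $k$ weights, up to a factor depending only on $L$ (Theorem 2). This improves the lower bound of [1] and supplies a converse (Corollary 1).
- **A computational limit.** Under the planted clique conjecture, $k^2$ cannot be replaced by $k^{4/3-\eta}$ (Theorem 3).

The main tool for the first two results is a form of Grothendieck's inequality that survives saturation and can be iterated (Lemma 1).

Section 2 fixes the model, Section 3 states the bounds, and Section 4 presents the selection strategy. Section 5 discusses earlier work and Section 6 concludes. All proofs are in Appendix A.

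## 2. Background

### 2.1. Networks and atout masks

A network has layers $0,\dots,L+1$ of widths $N^0,\dots,N^{L+1}$, where $L\ge1$. The last layer is a single neuron $o$. We write $\theta_{vi}$ for the weight into neuron $v$ from neuron $i$ of the preceding layer, and $\theta^l$ for the matrix of weights into layer $l$. The input neurons carry $X\in[-C,C]^{N^0}$, and

$$y_v=\varphi\Big(b_v+\sum_i\theta_{vi}y_i\Big)\quad(v\text{ hidden}),\qquad f_\theta(X)=\sum_i\theta_{oi}y_i .$$

Fix $K,C>0$. A *configuration* consists of real biases $b$ and one $K$-Lipschitz activation $\varphi:\mathbb R\to[-C,C]$.

A mask $\mathcal M$ has the shape of $\theta$, and $\theta\oplus\mathcal M$ is their entrywise sum. Masks do not change biases. The nonzero positions of $\mathcal M$ are its *tickets*. Their number is $\|\mathcal M\|_0$, and $\|\cdot\|_\infty$ is the largest absolute entry. The Euclidean norm is written $\|\cdot\|$. Statements about running time assume rational data.

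For $0<\kappa\le1$, such an activation is *$\kappa$-sigmoidal* if it is nondecreasing, has limits $c\pm\tau$ at $\pm\infty$, and satisfies

$$|\varphi(t)-c|\ge\kappa\min(K|t|,C)\qquad(t\in\mathbb R).$$

With $K=C=1$, hard tanh has $\kappa=1$ and tanh has $\kappa=\tanh 1$. With $K=1/4$ and $C=1$, the logistic function has $\kappa=\frac12\tanh2$.

### 2.2. The bound of Bouayad et al.

Theorem 1 of [1] states that $|f_{\theta\oplus\mathcal M}(X)-f_\theta(X)|$ is at most

$$B_0(\mathcal M)=C\sum_{l=1}^{L+1}K^{L+1-l}\,\|\mathcal M^l\|_\infty\|\mathcal M^l\|_0\prod_{r=l+1}^{L+1}\|\theta^r\|_\infty N^r. \tag{1}$$

Its proof uses the bound $C$ on all inputs and hidden outputs. It is written for zero biases and is unchanged for arbitrary biases. With $N=\sum_lN^l$, Corollary 1 of [1] deduces that a change of $\epsilon$ requires

$$\|\mathcal M\|_\infty\|\mathcal M\|_0\ \ge\ \frac{\epsilon}{C\sum_{i=0}^L(K\|\theta\|_\infty N)^i}. \tag{2}$$

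### 2.3. Grothendieck's inequality

For every real matrix $A$ and all Euclidean vectors $h_i$ of norm at most $1$,

$$\sum_j\Big\|\sum_iA_{ji}h_i\Big\|\le K_G\max_{\xi_i=\pm1}\sum_j\Big|\sum_iA_{ji}\xi_i\Big|, \tag{3}$$

where $K_G$ is an absolute constant [13]. Krivine [14] proved that $K_G\le\pi/(2\ln(1+\sqrt2))<1.783$. We use only $K_G\sqrt5\le4$.

## 3. Atout Ticket Learning

### 3.1. The ATL problem

The weights $\theta$ are fixed throughout.

**Definition 1** (*Damage*). Let

$$\Delta_\varphi(\mathcal M)=\sup_{b,X}|f_{\theta\oplus\mathcal M}(X)-f_\theta(X)|,\qquad \Delta(\mathcal M)=\sup_\varphi\Delta_\varphi(\mathcal M).$$

Thus $\Delta(\mathcal M)$ is the smallest quantity depending on $\theta,\mathcal M,K,C$ that can replace (1) for all configurations.

**Problem 1** (*ATL using function approximation* [1, Problem 2]). Given a configuration and $\mu,\epsilon>0$, minimize $\|\mathcal M\|_0$ subject to $\|\mathcal M\|_\infty\le\mu$ and

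$$|f_{\theta\oplus\mathcal M}(X)-f_\theta(X)|\ge\epsilon\qquad\text{for all }X\in[-C,C]^{N^0}.$$

Let $k^*(\epsilon)$ be the least optimum of Problem 1 over all configurations, with $k^*(\epsilon)=\infty$ if none is feasible. It is the best lower bound on the number of tickets that follows from $\theta,K,C,\mu$. It remains a lower bound when $X$ ranges over all of $\mathbb R^{N^0}$, as in [1].

**Definition 2** (*Vector bound*). Assign vectors $u_v,\tilde u_v$, in a Euclidean space of any dimension, to the input and hidden neurons. For each hidden or output neuron put

$$w_v=\sum_i\big((\theta_{vi}+\mathcal M_{vi})\tilde u_i-\theta_{vi}u_i\big).$$

Then $B(\mathcal M)$ is the maximum of $\|w_o\|$ subject to

$$\|u_v\|,\|\tilde u_v\|\le C,\qquad \tilde u_v=u_v\ \ (v\text{ input}),\qquad \|\tilde u_v-u_v\|\le K\|w_v\|\ \ (v\text{ hidden}). \tag{4}$$

After squaring, the objective and constraints are linear in the Gram matrix. This is therefore a semidefinite program.

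### 3.2. Main results

**Theorem 1.** *For all widths, weights $\theta$ and masks $\mathcal M$:*

*(a)* $\Delta(\mathcal M)\le B(\mathcal M)\le B_0(\mathcal M)$.

*(b)* $B(\mathcal M)\le4^L\,\Delta(\mathcal M)$.

*(c)* $B(\mathcal M)\le(8/\kappa)^L\,\Delta_\varphi(\mathcal M)$ *for every $\kappa$-sigmoidal activation $\varphi$.*

*(d) $B(\mathcal M)$ can be computed to any fixed relative accuracy in polynomial time.*

**Proof.** Given in Appendix A.3. □

This answers RQ1. No bound valid for all configurations improves on $B$ by more than $4^L$ on any weights and mask, whatever its computational cost. Knowing that the activation is tanh gains at most $11^L$, as long as the biases are not used.

We next optimize over masks. Let $\mathcal E$ be any set of eligible weight positions, for example all positions or those of selected layers. Put $\Gamma_L=9\sqrt L\,16^L$.

**Theorem 2.** *Given $\theta,K,C,\mu,\mathcal E$ and integers $k,m\ge1$, Algorithm 1 runs in polynomial time. It returns a set $S\subseteq\mathcal E$ with $|S|\le m$ and a number $\Lambda$ such that:*

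*(a) Every mask supported in $\mathcal E$ with $\|\mathcal M\|_0\le k$ and $\|\mathcal M\|_\infty\le\mu$ has $\Delta(\mathcal M)\le\Lambda$.*

*(b) Some mask supported in $S$ with $\|\mathcal M\|_\infty\le\mu$ has*

$$\Delta(\mathcal M)\ge\frac{\Lambda}{\Gamma_L\max(1,k/\sqrt m)}.$$

**Proof.** Given in Appendix A.4. □

With $m=k$, the approximation factor is $\Gamma_L\sqrt k$. With $m=k^2$, it depends only on the depth. The algorithm finds the ticket positions. The mask values and configuration in (b) are shown to exist but are not computed.

**Corollary 1** (*Two-sided bound for the ATL problem*). *Given $\theta,K,C,\mu,\epsilon$, a polynomial-time algorithm either certifies that $k^*(\epsilon)=\infty$ or returns an integer $\hat k$ with*

$$\hat k\le k^*(\epsilon)\qquad\text{and}\qquad k^*(\epsilon/\Gamma_L)\le\hat k^2 .$$

*Moreover, $\hat k$ is at least the lower bound on $\|\mathcal M\|_0$ obtained from (2) and $\|\mathcal M\|_\infty\le\mu$.*

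**Proof.** Given in Appendix A.5. □

Theorem 2 and Corollary 1 answer RQ2.

## 4. A selection strategy for atout tickets

### 4.1. Tickets as sources

A ticket adds a signal of size at most $C\mu$ to the neuron that it enters. For a set $T$ of positions, take vectors $s_e$ for $e\in T$ and $d_v$ for hidden $v$. Put $d_v=0$ at the inputs and

$$w_v=\sum_i\theta_{vi}d_i+\sum_{e\in T\text{ entering }v}s_e .$$

Let $F(T)$ be the maximum of $\|w_o\|$ subject to

$$\|s_e\|\le C\mu,\qquad\|d_v\|\le2C,\qquad\|d_v\|\le K\|w_v\|. \tag{5}$$

For a set $U$ of hidden neurons, $F_U(T)$ is the same maximum with $d_v=0$ imposed on $U$. We call these neurons *frozen*.

### 4.2. Selection with saturation tracking

Choosing the individually strongest tickets can fail, because they may all saturate the same neurons. Our strategy records a load $\lambda_v$ at each neuron and freezes the neuron when it is full.

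**Algorithm 1: Ticket selection**

1. Set $S=U=\emptyset$ and $\lambda_v=0$ for every hidden $v$.
2. While $|S|<m$ and $S\ne\mathcal E$:
   - Find $e\in\mathcal E\setminus S$ and a feasible point for $F_U(\{e\})$ of value at least $\frac12\max_{e'\in\mathcal E\setminus S}F_U(\{e'\})$.
   - Add $e$ to $S$, and add $\|d_v\|^2$ to each $\lambda_v$.
   - Set $U=\{v:\lambda_v\ge4C^2\}$.
3. Return $S$ and a rational $\Lambda\in[\Lambda_0,2\Lambda_0]$, where $\Lambda_0=4^L\big(\sqrt{2L}+k\sqrt{8/m}\big)F(S)$.

### 4.3. A limit on efficient strategies

The planted clique conjecture (see [19]) compares the random graph $G(n,1/2)$ with the same graph after a clique is added on a uniformly random vertex set. It asserts that, if this set has size $O(n^{1/2-\rho})$ for a fixed $\rho>0$, no randomized polynomial-time algorithm distinguishes the two with success probability tending to one.

**Theorem 3.** *Assume the planted clique conjecture, and fix $0<\eta<1/3$ and $\Gamma\ge1$. No randomized polynomial-time algorithm, given $\theta,k,\epsilon$, distinguishes*

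$$k^*(\epsilon)\le k\qquad\text{from}\qquad k^*(\epsilon/\Gamma)>k^{4/3-\eta},$$

*even when $L=3$ and $K=C=\mu=1$.*

**Proof.** Given in Appendix A.6. □

If Corollary 1 held with exponent $4/3-\eta$, testing whether $\hat k\le k$ would distinguish these cases. Under the conjecture, a polynomial loss is therefore unavoidable. This answers RQ3 up to the value of the exponent.

## 5. Related work

### 5.1. Weight perturbations

**Norm and path bounds.** El Mhamdi and Guerraoui [2] bounded the propagation of neuron and synapse failures by products similar to (1). Neyshabur et al. [3] and Tsai et al. [4] used norms of the weight matrices. Gonon et al. [5] proved a rescaling-invariant path bound for ReLU networks whose weights keep their signs. It is attained by some nonnegative weights in each architecture. Evans and Tanner [6] derived lower bounds on perturbation norms from Lipschitz constants in parameter space. Section 1.1 shows that bounds of these forms lose a power of the width in our setting.

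**Certification and search.** Weng et al. [7] certified regions of weight perturbations for a given network. Rakin et al. [8] searched for damaging bit flips using gradients. The selection strategies of [1] are random or based on magnitudes, and are evaluated experimentally.

### 5.2. Semidefinite methods

Raghunathan et al. [9] and Fazlyab et al. [10] developed semidefinite bounds for input perturbations. Two later papers are closest to ours. Li et al. [11] used a semidefinite program to bound the difference between a network and its pruned or quantized copy, and studied its tightness numerically. Definition 2 is a relaxation of this general kind, and our contribution is its analysis. Wang et al. [12] connected such programs to Grothendieck's inequality, proving the factor $K_G$ for the formal Lipschitz constant of a network with one hidden layer. Table 2 compares the guarantees.

**Table 2.** Comparison with the closest approaches.

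| Approach | Quantity | Tightness |
|---|---|---|
| Bouayad et al. [1] | Finite masks; ticket count | Can lose a power of the width |
| Gonon et al. [5] | Weight changes in ReLU networks | Attained by some weights |
| Li et al. [11] | Difference of two given networks | Studied numerically |
| Wang et al. [12] | Formal Lipschitz constant | Factor $K_G$ for one hidden layer |
| This paper | Finite masks; ticket count | Width-independent for all weights, against the worst configuration |

Methods that use the actual biases, such as [7,11], can give smaller values than $B$ on a particular model.

### 5.3. Origins of the techniques

Applying Grothendieck's inequality layer by layer is in the spirit of Krivine's theorem on Banach lattices [15]. Lemma 1 with constant multipliers is close to Maurey's extension of Grothendieck's theorem to summing exponents below one [16]. Here we need dependent random multipliers and a loss proportional to their mean, which is what permits iteration. Theorem 3 follows the planted clique reductions for sparse principal components [19] and restricted isometry certification [20].

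## 6. Conclusion

For worst-case biases and bounded Lipschitz activations, we have determined the effect of any finite mask within a factor $4^L$ in polynomial time. In the same setting, the number of atout tickets is determined up to a square and a depth-dependent change of threshold. Neither guarantee depends on the width or on the magnitudes involved.

The constants grow exponentially with depth, and we do not claim that their bases are optimal. The best exponent in Corollary 1 remains open between $4/3$ (conditionally) and $2$. Our results concern output changes and do not by themselves imply a privacy guarantee.

## Appendix A. Proofs of the main results

### A.1. Notations

- In (4), put $d_v=\tilde u_v-u_v$ and $\bar u_v=(u_v+\tilde u_v)/2$. Then $\|d_v\|\le2C$, $\|\bar u_v\|\le C$, and

$$w_v=\sum_i\big((\theta_{vi}+\tfrac12\mathcal M_{vi})d_i+\mathcal M_{vi}\bar u_i\big). \tag{6}$$

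- The scalar counterparts of $u,\tilde u,d,\bar u,w,s$ are written $y,\tilde y,\delta,z,W,\sigma$.
- Probability spaces in the rounding arguments are finite, and are extended when new random choices are made.
- A *$p$-multiplier* is a random variable with values in $[0,1]$ and mean $p$. Any $[0,1]$-valued variable of mean at least $p$ dominates a $p$-multiplier, obtained by scaling it by a constant.

### A.2. Rounding under saturation

A lower bound on $\mathbb E|W|$ is insufficient for our purpose, since it may come from rare large values that the next activation clips. The following lemma gives a lower bound after clipping.

**Lemma 1.** *Let $h_1,\dots,h_n$ be Euclidean vectors, let $A$ be a real matrix with $n$ columns, and put $w_j=\sum_iA_{ji}h_i$. Let $\zeta_1,\dots,\zeta_n$ be $p$-multipliers, with $p>0$ and arbitrary dependence. For signs $\xi_i$, write*

$$W_j=\sum_iA_{ji}\,\xi_i\zeta_i\|h_i\|.$$

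*(i) There are random signs and $(p/4)$-multipliers $\zeta_j^+$ such that $|W_j|\ge\zeta_j^+\|w_j\|$ for every $j$ and every outcome.*

*(ii) For any single row $j$, there are signs with $\mathbb EW_j\ge p\|w_j\|$.*

**Proof.** For (ii), give $\xi_i$ the sign of $A_{ji}$ and use the triangle inequality.

For (i), put $a_j=(A_{ji}\|h_i\|)_i$ and $x=(\xi_i\zeta_i)_i$, so that $W_j=\langle a_j,x\rangle$. For a positive semidefinite matrix $H$, write $\|a\|_H=(a^\top Ha)^{1/2}$. Let $G$ be the Gram matrix of the vectors $h_i/\|h_i\|$, with $0/0=0$. Then $\|a_j\|_G=\|w_j\|$.

*Step 1: a first moment bound.* Let $H\succeq0$ have diagonal entries at most $1$, so that it is the Gram matrix of vectors of norm at most $1$. For any finite family $(a_j')$ and probability vector $(\pi_j)$, inequality (3) gives signs with

$$\sum_j\pi_j\big(|\langle a'_j,\xi\rangle|-\|a'_j\|_H/K_G\big)\ge0 .$$

By the minimax theorem, some distribution of signs satisfies $\mathbb E|\langle a'_j,\xi\rangle|\ge\|a'_j\|_H/K_G$ for all $j$ at once. Apply this at each outcome to the coordinatewise products $a_j'=a_j\circ\zeta$. By Jensen's inequality, the resulting conditional distribution of the signs satisfies

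$$\mathbb E|W_j|\ge\frac{\mathbb E\|a_j\circ\zeta\|_H}{K_G}\ge\frac p{K_G}\|a_j\|_H\qquad\text{for all }j. \tag{7}$$

*Step 2: a fixed point.* The conditional distributions $P$ of the signs form a finite product of simplices. Define

$$H(P)=\frac15G+\frac4{5p}\,\mathbb E_P[xx^\top].$$

This matrix is positive semidefinite. Its diagonal is at most $1$, because $\mathbb E\zeta_i^2\le p$. Let $\Phi(P)$ be the set of conditional distributions that satisfy (7) with $H=H(P)$. It is nonempty by Step 1. It is convex because the left side of (7) is linear in the distribution. The graph of $\Phi$ is closed by continuity.

By Kakutani's theorem [17], a correspondence from a nonempty compact convex subset of a Euclidean space to itself, with these three properties, has a point $P\in\Phi(P)$. For this $P$, since $K_G\sqrt5\le4$,

$$\mathbb E|W_j|\ge\frac p4\Big(\|w_j\|^2+\frac4p\,\mathbb EW_j^2\Big)^{1/2}. \tag{8}$$

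*Step 3: clipping.* If $w_j=0$, take $\zeta_j^+=p/4$. Otherwise put

$$Y=|W_j|/\|w_j\|,\qquad \rho=(1+4\,\mathbb EY^2/p)^{1/2},\qquad t=1/(1+\rho)\le\tfrac12 .$$

Then $\mathbb EY\ge p\rho/4$ by (8), and $\mathbb EY^2=p(\rho^2-1)/4$. The quantity $2tY-t^2Y^2=1-(1-tY)^2$ is at most both $Y$ and $1$. Hence

$$\mathbb E\min(Y,1)\ge\frac p4\Big(\frac{2\rho}{1+\rho}-\frac{\rho-1}{1+\rho}\Big)=\frac p4 .$$

Take for $\zeta_j^+$ a $(p/4)$-multiplier dominated by $\min(Y,1)$. □

### A.3. Proof of Theorem 1

**Lemma 2.** *The maximum of $|W_o|$ over scalar solutions of (4) equals $\Delta(\mathcal M)$, and some configuration and input attain it. If $\mathcal M^1=0$, one configuration attains it at every input.*

**Proof.** The neuron outputs of the original and masked networks satisfy (4), since $W_v$ is the difference of their pre-activations.

Conversely, take a scalar maximizer, which exists by compactness, and use its input values as $X$. Choose $R$ larger than every $|W_v|$, and larger than $2C\sum_i|\theta_{vi}|$ for every $v$ in layer 1. Give the hidden neurons intervals $[t_v-R,t_v+R]$ separated by gaps of length at least $2C/K$.

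On the interval of $v$, let $\varphi$ be affine between the points $(t_v,y_v)$ and $(t_v+W_v,\tilde y_v)$, and constant on either side. Interpolate linearly across the gaps and extend constantly to the two outer rays. By (4), $\varphi$ is $K$-Lipschitz and bounded by $C$. With $b_v=t_v-\sum_i\theta_{vi}y_i$, induction over the layers shows that the two networks produce $y$ and $\tilde y$.

If $\mathcal M^1=0$, then $\varphi$ is constant on the interval of each first-layer neuron. Its pre-activation stays in that interval for every input, so neither network depends on $X$. □

**Part (a).** Lemma 2 gives $\Delta\le B$. For a solution of (4), we have $w_v=\sum_i(\theta_{vi}d_i+\mathcal M_{vi}\tilde u_i)$. Let $a_l$ be the sum of $\|d_v\|$ over layer $l$. Then $a_0=0$ and

$$a_l\le K\big(N^l\|\theta^l\|_\infty a_{l-1}+C\|\mathcal M^l\|_\infty\|\mathcal M^l\|_0\big),$$

$$\|w_o\|\le\|\theta^{L+1}\|_\infty a_L+C\|\mathcal M^{L+1}\|_\infty\|\mathcal M^{L+1}\|_0 .$$

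Unrolling the recursion gives $B\le B_0$.

**Part (b).** Fix an optimal vector solution. We construct a random scalar solution with the following invariant for $1\le l\le L$. Once the layers before $l$ have been chosen, each neuron $v$ of layer $l$ has a $4^{-l}$-multiplier $\zeta_v$ with

$$|W_v|\ge\zeta_v\|w_v\|. \tag{9}$$

*Base case.* Apply Lemma 1(i) to the input vectors and the matrix $\mathcal M^1$, with all multipliers equal to $1$. Set $y_i=\tilde y_i=\xi_i\|u_i\|$.

*Induction step.* Let $p=4^{-l}$ and $\zeta_v'=(1-\zeta_v)p/(1-p)$. This is a $p$-multiplier, and $\zeta_v+\zeta_v'\le1$ because $p\le1/2$. For signs still to be chosen, set

$$\delta_v=\xi_v\zeta_v\|d_v\|,\qquad z_v=\xi'_v\zeta'_v\|\bar u_v\|,\qquad y_v=z_v-\delta_v/2,\qquad\tilde y_v=z_v+\delta_v/2 .$$

All choices of signs are feasible. Indeed, $|z_v|+|\delta_v|/2\le C(\zeta_v'+\zeta_v)\le C$, and (9) gives $|\delta_v|\le K\zeta_v\|w_v\|\le K|W_v|$.

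If $l<L$, apply Lemma 1(i) to the vectors $d_v,\bar u_v$ with the coefficients in (6). This gives (9) at layer $l+1$. If $l=L$, Lemma 1(ii) gives $\mathbb EW_o\ge4^{-L}B$. Some outcome has at least this value, and Lemma 2 completes the proof.

**Part (c).** We allow biases $\pm\infty$. By continuity, this does not change $\Delta_\varphi$. Note that $\tau\ge\kappa C$.

*One neuron.* Fix $W\in\mathbb R$. For $t\in[-\infty,\infty]$, put

$$\delta(t)=\varphi(t+W)-\varphi(t),\qquad z(t)=\tfrac12\big(\varphi(t+W)+\varphi(t)\big).$$

We claim that for every $|a|\le\kappa\min(K|W|,2C)$ and every sign $\xi'$, there are $t,t'$ with

$$\delta(t)-\delta(t')=a,\qquad z(t)-z(t')=\xi'\tau. \tag{10}$$

Monotonicity gives $|\delta(t)-\delta(t')|\le2|z(t)-z(t')|$. Hence $\delta=\psi(z)$ for a continuous function $\psi$ on the range $[c-\tau,c+\tau]$ of $z$, and $\psi$ vanishes at both ends.

When $z(t)=c$, both $\varphi(t)$ and $\varphi(t+W)$ are at distance $|\psi(c)|/2$ from $c$. One of $|t|$ and $|t+W|$ is at least $|W|/2$. Therefore $|\psi(c)|\ge\kappa\min(K|W|,2C)$.

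As $z$ runs from $c-\tau$ to $c$, the difference $\psi(z+\tau)-\psi(z)$ runs from $\psi(c)$ to $-\psi(c)$. It therefore takes both values $\pm a$. Exchanging $t$ and $t'$ when $\xi'=-1$ proves (10).

*The induction.* We choose the input and biases at random so that (9) holds at layer $l$ with multipliers of mean $q_l=\frac14(\kappa/8)^{l-1}$. The base case is as in (b).

At layer $l$, put $p=\kappa q_l$, so that $\tau/p\ge C$. Lengthen each $\bar u_v$ to norm $\tau/p$ by adding a component in its own new orthogonal direction. In (6), this cannot decrease any norm $\|w_j\|$ of the next layer.

Use the multipliers $\kappa\zeta_v$ for the vectors $d_v$, and the constant multiplier $p$ for the lengthened vectors. The scalar sums in Lemma 1 are then

$$V_j=\sum_v\big((\theta_{jv}+\tfrac12\mathcal M_{jv})\,\xi_v\kappa\zeta_v\|d_v\|+\mathcal M_{jv}\,\xi_v'\tau\big).$$

We have $\kappa\zeta_v\|d_v\|\le\kappa\min(K|W_v|,2C)$, and the bias of $v$ can place its pre-activation at any $t$. By (10) and (6), for any signs there are two bias vectors for layer $l$ whose resulting differences $W_j,W_j'$ satisfy $W_j-W_j'=V_j$ for all $j$.

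If $l<L$, take the signs from Lemma 1(i), and choose between the two bias vectors by a fair coin. Since $\min(|\cdot|,1)$ is subadditive, the chosen difference satisfies

$$\mathbb E\min\big(|W_j|/\|w_j\|,1\big)\ge\tfrac12\,\mathbb E\min\big(|V_j|/\|w_j\|,1\big)\ge p/8=q_{l+1}$$

whenever $w_j\ne0$. This gives (9) at the next layer.

If $l=L$, Lemma 1(ii) gives an outcome with $V_o\ge pB$. One of its two bias vectors changes the output by at least $pB/2=(\kappa/8)^LB$.

**Part (d).** Use the Gram matrix of the vectors $\bar u_v,d_v$. Delete $d_v$ at the inputs. Then, in layer order, delete $d_v$ whenever $w_v$ is the zero linear combination of the remaining variables. All deleted vectors are forced to vanish.

Choose the remaining vectors mutually orthogonal, with $\|\bar u_v\|=C/2$ and, in layer order,

$$\|d_v\|^2=\min\big(C^2/4,\ K^2\|w_v\|^2/2\big)>0 .$$

This is a strictly feasible Gram matrix of polynomial bit length. The feasible region is thus bounded and contains a known ball of radius $2^{-\mathrm{poly}}$. The objective is either identically zero or at least $2^{-\mathrm{poly}}$ at this point. The ellipsoid method [18] therefore finds a feasible point of the required relative accuracy in polynomial time. □

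The same argument applies to $F_U(T)$, after deleting the frozen variables and taking $\|s_e\|=C\mu/2$.

### A.4. Proof of Theorem 2

Let $D(T)$ and $D_U(T)$ be the scalar versions of $F(T)$ and $F_U(T)$. Let $D^U(T)$ be the scalar version of $F(T)$ in which the constraint $|\delta_v|\le K|W_v|$ is dropped for $v\in U$.

**Lemma 3.** *$D(T)$ is the maximum of $\Delta(\mathcal M)$ over masks supported in $T$ with $\|\mathcal M\|_\infty\le\mu$.*

**Proof.** A scalar solution of (4) gives a solution of (5) by setting $\sigma_e=\mathcal M_{vi}\tilde y_i$ for $e=(v,i)$.

Conversely, given a scalar solution of (5), put $\tilde y_v=C$ if $\delta_v\ge0$ and $\tilde y_v=-C$ otherwise. Put $y_v=\tilde y_v-\delta_v\in[-C,C]$ and $\mathcal M_{vi}=\sigma_e/\tilde y_i$. This satisfies (4) with $\|\mathcal M\|_\infty\le\mu$.

Both constructions preserve every $W_v$, so Lemma 2 applies. □

The next lemma limits how much tickets can gain by acting together.

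**Lemma 4.** *For every partition $T=T_0\cup\dots\cup T_q$, with empty parts allowed, and every set $U$ of hidden neurons,*

$$F(T)\le4^L\Big(D^U(T_0)+\sum_{i=1}^qD_U(T_i)\Big).$$

*In particular, $F(T)\le4^LD(T)$.*

**Proof.** Fix an optimal vector solution for $F(T)$. Let $I$ be uniform on $\{0,\dots,q\}$, and put $p_l=4^{-l}/(q+1)$. We construct a random scalar solution that is feasible for $D^U(T_0)$ when $I=0$, and for $D_U(T_I)$ otherwise. It has the form

$$\delta_v=\xi_v\zeta_v\|d_v\|,\qquad\sigma_e=\xi_e\zeta_e\|s_e\|.$$

The neurons of layer $l$ and the tickets entering layer $l+1$ will all have $p_l$-multipliers. Three kinds are fixed in advance:

- For an input neuron, $\zeta_v=p_0$.
- For $e\in T_i$ entering layer $l+1$, $\zeta_e=4^{-l}\mathbf 1_{\{I=i\}}$.
- For $v\in U$ in layer $l$, $\zeta_v=4^{-l}\mathbf 1_{\{I=0\}}$.

For $l=0,\dots,L-1$ in turn, apply Lemma 1(i) to the vectors $d_v$ of layer $l$ and the vectors $s_e$ entering layer $l+1$. This chooses their signs. It also supplies $p_{l+1}$-multipliers satisfying (9), which we assign to the neurons of layer $l+1$ outside $U$.

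Only tickets in $T_I$ are active, and all magnitude constraints hold. Outside $U$, (9) gives $|\delta_v|\le K|W_v|$. On $U$, we have $\delta_v=0$ unless $I=0$. The solution is therefore feasible as required.

Choose the last signs by Lemma 1(ii). Then

$$p_LF(T)\le\mathbb EW_o\le\frac1{q+1}\Big(D^U(T_0)+\sum_{i=1}^qD_U(T_i)\Big).$$

The final assertion is the case $q=0$, $U=\emptyset$. □

**Proof of Theorem 2.** Algorithm 1 solves $O(|\mathcal E|^2+1)$ semidefinite programs to constant relative accuracy, so it runs in polynomial time. Let $S$ and $U$ be the final sets.

Place the solutions chosen in the iterations in mutually orthogonal spaces and add them. Each ticket occurs in only one iteration. Each load grows by at most $4C^2$ per iteration and stops growing once it reaches $4C^2$. Hence the sum $(s,d,w)$ satisfies

$$\|s_e\|\le C\mu,\quad\|d_v\|\le K\|w_v\|,\quad\|d_v\|^2=\lambda_v\le8C^2,\quad\|d_v\|\ge2C\ \ (v\in U). \tag{11}$$

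*Step 1: the unselected tickets.* Let $g=\max_{e\in\mathcal E\setminus S}F_U(\{e\})$, with $g=0$ if $S=\mathcal E$. If $S\ne\mathcal E$, there were $m$ iterations. Each had value at least $g/2$, because the frozen set only grows. Thus $\|w_o\|\ge g\sqrt m/2$. By (11), dividing the sum by $\sqrt2$ makes it feasible for $F(S)$. In all cases,

$$g\le\sqrt{8/m}\,F(S). \tag{12}$$

*Step 2: the frozen neurons.* Let $(\sigma,\delta,W)$ be optimal for $D^U(S)$. Put $\beta=(2L)^{-1/2}$ and $\alpha_l=\beta\sqrt{L-l}$ for $0\le l\le L$. For a hidden neuron $v$ in layer $l$, and a ticket $e$ entering layer $l$, add one coordinate and define

$$d'_v=(\alpha_ld_v,\ \beta\delta_v),\qquad s'_e=(\alpha_{l-1}s_e,\ \beta\sigma_e).$$

Then $w'_v=(\alpha_{l-1}w_v,\ \beta W_v)$.

We check (5). Since $\alpha_{l-1}^2+\beta^2\le1$, we have $\|s_e'\|\le C\mu$. Since $2\alpha_l^2+\beta^2\le1$ for $l\ge1$, we have $\|d'_v\|\le2C$. Outside $U$, the constraint $\|d'_v\|\le K\|w'_v\|$ holds in each of the two components. On $U$, we have $|\delta_v|\le2C\le\|d_v\|$, so

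$$\|d_v'\|^2\le(\alpha_l^2+\beta^2)\|d_v\|^2=\alpha_{l-1}^2\|d_v\|^2\le K^2\|w'_v\|^2 .$$

This feasible point has value $\beta|W_o|$. Therefore

$$D^U(S)\le\sqrt{2L}\,F(S). \tag{13}$$

*Step 3: conclusion.* Let $T\subseteq\mathcal E$ with $|T|\le k$. Partition it into $T_0=T\cap S$ and singletons. Sources may be set to zero, so $D^U(T_0)\le D^U(S)$. By Lemma 4, (12) and (13),

$$D(T)\le F(T)\le4^L\big(D^U(S)+kg\big)\le\Lambda_0\le\Lambda .$$

With Lemma 3, this proves (a). Using Lemma 4 once more,

$$\Lambda\le2\cdot16^L\big(\sqrt{2L}+k\sqrt{8/m}\big)D(S)\le\Gamma_L\max(1,k/\sqrt m)\,D(S),$$

because $2(\sqrt{2L}+\sqrt8)\le9\sqrt L$. With Lemma 3, this proves (b). □

### A.5. Proof of Corollary 1

Let $\mathcal E$ consist of all positions outside $\theta^1$. At $X=0$, tickets in $\theta^1$ have no effect. Deleting them from a feasible mask for Problem 1 thus leaves a mask of damage at least $\epsilon$. Conversely, by Lemma 2, a mask supported in $\mathcal E$ attains its damage at every input in some configuration. By Lemma 3,

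$$k^*(\epsilon)=\min\{|T|:T\subseteq\mathcal E,\ D(T)\ge\epsilon\}. \tag{14}$$

Run Algorithm 1 with $m=k^2$ for $k=1,\dots,|\mathcal E|$. If $k^*(\epsilon)$ is finite, Theorem 2(a) shows that the run with $k=k^*(\epsilon)$ returns $\Lambda\ge\epsilon$. So if no run does, then $k^*(\epsilon)=\infty$.

Otherwise let $\hat k$ be the first $k$ with $\Lambda\ge\epsilon$. Then $\hat k\le k^*(\epsilon)$. Theorem 2(b) and (14) give $k^*(\epsilon/\Gamma_L)\le\hat k^2$. Both inequalities persist when $\hat k$ is replaced by its maximum with the integer lower bound from (2). □

### A.6. Proof of Theorem 3

We use two known facts.

**Fact 1** (Rudelson and Vershynin; see [21, Theorem 12.31]). Consider $P$ orthonormal functions on a probability space, each bounded by $1$ in absolute value. Let the rows of $A\in\mathbb R^{n\times P}$ be their values at $n$ independent samples. There is an absolute constant $c_0$ such that, if $n\ge c_0k'\ln^4P$, then with probability tending to one as $P\to\infty$,

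$$\|Ax\|^2\le2n\|x\|^2\qquad\text{whenever }\|x\|_0\le k'.$$

**Fact 2** [22]. One can construct in polynomial time a matrix $H\in\{\pm1\}^{R\times n}$ whose uniformly random row has uniform, four-wise independent entries.

The inner product of such a row with a vector $a$ has second moment $\|a\|^2$ and fourth moment at most $3\|a\|^4$. Hölder's inequality gives

$$\|a\|/\sqrt3\le\|Ha\|_1/R\le\|a\|. \tag{15}$$

**Construction.** Fix a rational $0<\rho\le\min(\eta/4,1/25)$. Consider a random graph on $2n$ vertices, possibly with a planted clique of size $\omega=\lceil n^{1/2-2\rho}\rceil$. Split its vertices into fixed left and right halves. For a left vertex $r$ and a right vertex $i$, put $g_{ri}=1$ if they are adjacent and $g_{ri}=-1$ otherwise.

Let $P=\binom n2$. Index the columns of $A$ by pairs of right vertices, and put

$$A_{r,\{i,j\}}=g_{ri}g_{rj}.$$

Repeat all rows of $H$ equally often so that $R\ge nP$. Take widths $1,1,P,R,1$ and weights

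$$\theta^1=0,\qquad\theta^2=0,\qquad\theta^3=\frac{HA}{nP},\qquad\theta^4=\frac{nP}R\,\mathbf 1^\top .$$

Set $k=\lceil n^{3/4+2\rho}\rceil$, $k'=\lfloor k^{4/3-\eta}\rfloor$ and $\epsilon=\lfloor n^{1+\rho}/3\rfloor$.

**With a planted clique.** With probability tending to one, each half contains at least $\omega/3$ clique vertices. Since $3/4+2\rho<1-4\rho$, the right half then contains at least $k$ pairs of clique vertices for large $n$. Let $x$ be the indicator of $k$ such pairs, and put a ticket on the weight entering each corresponding neuron of layer 2.

In (5), take all sources equal to $1$, differences $x$ in layer 2, and differences $|\theta^3x|$ in layer 3. This is feasible because the entries of $\theta^3$ are at most $1/P$ in absolute value. We have $(Ax)_r=k$ at each left clique vertex. By (15), the value is

$$\|HAx\|_1/R\ge\|Ax\|/\sqrt3\ge k\sqrt\omega/3\ge\epsilon .$$

By (14), $k^*(\epsilon)\le k$.

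**Without a planted clique.** Products of two distinct independent uniform signs form an orthonormal system bounded by $1$. Also $(3/4+2\rho)(4/3-\eta)<1$, so $k'\le n^{1-\Omega(1)}$. Fact 1 therefore applies to $A$.

Consider a scalar solution of (5) with at most $k'$ tickets. Each neuron of layer 2 has one incoming weight, equal to zero. The vector $x$ of differences in that layer thus has $\|x\|_0\le k'$ and $\|x\|_\infty\le1$. Each ticket entering layer 3 contributes at most $nP/R\le1$ more to the output, and each output ticket contributes at most $1$. With probability tending to one, every such solution satisfies

$$|W_o|\le\|HAx\|_1/R+k'\le\sqrt{2nk'}+k'\le3n<\epsilon/\Gamma .$$

By (14), $k^*(\epsilon/\Gamma)\ge k'+1>k^{4/3-\eta}$.

An algorithm separating the two cases would, after repetition, detect the planted clique with probability tending to one. □

## References

[1] Bouayad A, Akallouch M, El Mahdaouy A, Alami H, Berrada I. On the atout ticket learning problem for neural networks and its application in securing federated learning exchanges. J Inf Secur Appl 2024, article 103891.

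[2] El Mhamdi EM, Guerraoui R. When neurons fail. In: IPDPS. 2017.

[3] Neyshabur B, Bhojanapalli S, Srebro N. A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. In: ICLR. 2018.

[4] Tsai YL, Hsu CY, Yu CM, Chen PY. Formalizing generalization and adversarial robustness of neural networks to weight perturbations. In: NeurIPS. 2021.

[5] Gonon A, Brisebarre N, Riccietti E, Gribonval R. A rescaling-invariant Lipschitz bound based on path-metrics for modern ReLU network parameterizations. In: ICML. 2025. arXiv:2405.15006.

[6] Evans B, Tanner J. Theory of minimal weight perturbations in deep networks and its applications for low-rank activated backdoor attacks. 2026. arXiv:2601.16880.

[7] Weng TW, Zhao P, Liu S, Chen PY, Lin X, Daniel L. Towards certificated model robustness against weight perturbations. In: AAAI. 2020.

[8] Rakin AS, He Z, Fan D. Bit-flip attack: Crushing neural network with progressive bit search. In: ICCV. 2019.

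[9] Raghunathan A, Steinhardt J, Liang P. Semidefinite relaxations for certifying robustness to adversarial examples. In: NeurIPS. 2018. arXiv:1811.01057.

[10] Fazlyab M, Robey A, Hassani H, Morari M, Pappas GJ. Efficient and accurate estimation of Lipschitz constants for deep neural networks. In: NeurIPS. 2019. arXiv:1906.04893.

[11] Li J, Drummond R, Duncan SR. Robust error bounds for quantised and pruned neural networks. In: L4DC. 2021. arXiv:2012.00138.

[12] Wang Z, Prakriya G, Jha S. A quantitative geometric approach to neural-network smoothness. In: NeurIPS. 2022. arXiv:2203.01212.

[13] Grothendieck A. Résumé de la théorie métrique des produits tensoriels topologiques. Bol Soc Mat São Paulo 1953;8:1–79.

[14] Krivine JL. Constantes de Grothendieck et fonctions de type positif sur les sphères. Adv Math 1979;31:16–30.

[15] Krivine JL. Théorèmes de factorisation dans les espaces réticulés. Séminaire Maurey–Schwartz 1973–1974, exposés 22–23.

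[16] Maurey B. Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$. Astérisque 1974;11.

[17] Kakutani S. A generalization of Brouwer's fixed point theorem. Duke Math J 1941;8:457–9.

[18] Grötschel M, Lovász L, Schrijver A. Geometric algorithms and combinatorial optimization. Springer; 1988.

[19] Berthet Q, Rigollet P. Complexity theoretic lower bounds for sparse principal component detection. In: COLT. 2013.

[20] Wang T, Berthet Q, Plan Y. Average-case hardness of RIP certification. In: NeurIPS. 2016.

[21] Foucart S, Rauhut H. A mathematical introduction to compressive sensing. Birkhäuser; 2013.

[22] Alon N, Babai L, Itai A. A fast and simple randomized parallel algorithm for the maximal independent set problem. J Algorithms 1986;7:567–83.
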